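# The MMSE Exponent of Totally Blind Deconvolution with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider estimating a channel and $L\ge2$ zero-padded symbol blocks from their convolutions in white Gaussian noise. The taps and symbols are i.i.d. complex Gaussian, all lengths are of order $N$, $L$ is fixed, and the signal-to-noise ratio $S$ is a fixed nonnegative power of $N$. We prove that the smallest achievable normalized mean-squared error is
$$N^{o(1)}\min\big\{1,\ (N/S^{2L})^{1/(2L+1)},\ N^{1/L}/S\big\}.$$
The Cramér–Rao bound for deterministic unknowns is, with high probability, at least $N^{1/L-o(1)}/S$. Thus a white Gaussian prior improves on that bound by a power of $N$ when $N^{1/(2L)}\ll S\ll N^{1+1/L}$, where both gaps are powers of $N$. The optimal exponent is attained by posterior sampling, for which we make no claim of computational efficiency.

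## I. Introduction

### A. Motivation

Parker and Schniter [1] designed P-BiG-AMP to approximate minimum mean-squared error (MMSE) estimation in bilinear models. Their derivation assumes an i.i.d. Gaussian measurement tensor, but their applications are structured. One is *totally blind deconvolution* [2], in which zero-valued guard intervals cut a symbol stream into $L$ blocks that pass through the same unknown channel.

In [1, Sec. V-D], P-BiG-AMP gains about 5 dB over a classical method that operates near the Cramér–Rao bound (CRB). It does so even when both channel and symbols are white Gaussian, although such a prior seems to offer little to exploit. This raises two questions. What is the MMSE of the convolution model, and how much is the prior worth?

We write sequences as polynomials. The channel $b(\zeta)\in\mathbb C$ has $N_b$ coefficients, and each component of $c(\zeta)\in\mathbb C^L$ has $N_c$, where $N\le N_b,N_c\le C_0N$. All these coefficients, which we call taps, are i.i.d. $\mathcal{CN}(0,1)$. We observe
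$$y=z+w,\qquad z=bc, \tag{1}$$
where $w$ is independent of $(b,c)$ and has i.i.d. $\mathcal{CN}(0,\nu)$ coefficients, with $\nu=N/S$. Thus $S$ is the signal-to-noise ratio (SNR) up to a bounded factor.

Because of the scaling ambiguity, we use
$$\mathrm{NMSE}(\hat b)=\min_{\alpha\in\mathbb C}\|\alpha\hat b-b\|^2/\|b\|^2,$$
and likewise for $\hat c$. Let $D_uv=v_bc+bv_c$ be the Jacobian of $z$ at $u=(b,c)$, and let $\Pi v$ be the part of $v_b$ orthogonal to $b$. The deterministic CRB for the channel is
$$\mathrm{CRB}=\nu\|b\|^{-2}\operatorname{tr}\big(\Pi(D_u^*D_u)^+\Pi^*\big).$$

### B. Main Result and Approach

**Theorem 1.** *Fix $L\ge2$, $C_0\ge1$, $\sigma\ge0$ and $\epsilon>0$. In model (1), let $S=N^\sigma$ and*
$$d=\max\Big\{0,\ \frac{2L\sigma-1}{2L+1},\ \sigma-\frac1L\Big\}.$$
*The following hold as $N\to\infty$.*

*(a) For every estimator, both $\mathrm{NMSE}(\hat b)$ and $\mathrm{NMSE}(\hat c)$ are at least $N^{-d-\epsilon}$ with probability tending to one.*

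*(b) A draw from the posterior satisfies $\mathrm E[\mathrm{NMSE}(\hat b)+\mathrm{NMSE}(\hat c)]\le N^{-d+\epsilon}$.*

*(c) With probability tending to one, $\mathrm{CRB}\ge N^{1/L-\sigma-\epsilon}$.*

There are three regimes, up to factors $N^{o(1)}$.

| SNR | Optimal NMSE |
|---|---|
| $S\le N^{1/(2L)}$ | $1$ |
| $N^{1/(2L)}\le S\le N^{1+1/L}$ | $(N/S^{2L})^{1/(2L+1)}$ |
| $S\ge N^{1+1/L}$ | $N^{1/L}/S$ |

For $L=3$, the value used in [1], the error starts to decay polynomially at $S=N^{1/6}$, whereas the CRB cannot do so before $S=N^{1/3}$. It then falls by $6/7$ dB per dB of SNR until $S=N^{4/3}$.

The proof follows this picture. The product $bc$ is unchanged by a *gauge* $(b,c)\mapsto(b/F,Fc)$. Only the finite supports forbid this change, and a smooth $F$ violates them only near their ends. The first $k$ taps are essentially what a polynomial displays at distance $1/k$ inside the unit circle. Estimation therefore amounts to continuing the data inward.

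Passing from scale $k$ to scale $k/K$ multiplies the squared relative error by $K^{1/m}$, where $m+1$ is the number of independent polynomials that share the gauge. Without the prior, the two ends of the supports are unrelated and $m=L$. The prior makes the spectra flat on average, which forces $|F|=1$ up to an error $\sqrt{k/N}$. Once this is below the current error, the two ends share one gauge and $m=2L+1$. The switching scale and the resulting error are
$$k_*=\max\{1,NS^{-L/(L+1)}\},\qquad \Delta=\frac1S\Big(\frac N{k_*}\Big)^{1/L}k_*^{1/(2L+1)}. \tag{2}$$
Substitution gives $\min\{1,\Delta\}=N^{-d}$.

### C. Relation to Previous Work

Noiseless identifiability with guard intervals is due to Manton and Neumann [2]. Cross-relation and maximum-likelihood methods appear in [3], [4]. CRB formulas for a given channel are derived in [5], [6], and [5] treats both deterministic and Gaussian input models. We know of no earlier determination of how the optimal error grows with the channel length.

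The closest nonasymptotic work is that of Lee, Krahmer and Romberg [7]. They observe numerically that cross-relation matrices of random channels have a tiny spectral gap. They then obtain guarantees by confining the channels to random subspaces, an assumption also used in [8]. Model (1) has no such subspace.

For an i.i.d. Gaussian tensor, the MMSE is predicted by the replica method in [9]. Rigorous formulas for Gaussian-like sensing of rotationally invariant matrices are given in [10]. Neither covers convolution.

We borrow several ideas. The conditioning identity in Appendix A is due to Peres and Virág [11]. Testing against a slowly varying phase comes from Mermin and Wagner [12], and the use of parameter-dependent directions follows Gill and Levit [13]. Estimating across successive scales is in the spirit of [14]. The $\bar\partial$ arguments come from the proofs of the corona theorem by Hörmander and Wolff; see [15].

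### D. Organization and Notation

Section II collects the tools. Section III proves parts (a) and (c), and Section IV proves part (b). The four lemmas are proved in the appendices.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ denotes an $\ell^2$, normalized $L^2$ or operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. A tilde denotes conjugate reversal, e.g., $\tilde b(\zeta)=\zeta^{N_b-1}\overline{b(1/\bar\zeta)}$.

The unit circle and closed unit disc are $\mathbb T$ and $\mathbb D$. Those of radius $1-1/k$ are $\mathbb T_k$ and $\mathbb D_k$. We put $k(\zeta)=\min\{N,(1-|\zeta|)^{-1}\}$, and $P_\zeta$ is harmonic measure, seen from $\zeta$, on the circle in use.

## II. Preliminaries

### A. Large-System Limit

Fix a small $\kappa>0$ and put $K=N^\kappa$ and $Q=K^\kappa$, ignoring rounding. Exponents in $K^{O(1)}$ are **absolute constants**. Other constants $C$ may depend on all fixed parameters.

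A quantity is *negligible* if it is eventually smaller than every power of $1/N$. An event holds *w.o.p.* if it fails with negligible probability, and *w.h.p.* if it fails with probability $o(1)$. We write $X\prec Y$ for $X\le N^{o(1)}Y$.

Gaussian tail bounds, the Hanson–Wright inequality and nets give, w.o.p.,
$$|u(\zeta)|+|\tilde u(\zeta)|\prec\sqrt{k(\zeta)},\qquad \Big|\int_I(|c|^2-LN_c)\,d\theta\Big|\prec1+\sqrt{N|I|} \tag{3}$$
for all $\zeta\in\mathbb D$ and all arcs $I\subset\mathbb T$. Likewise, the first $h$ taps form a polynomial of sup norm $\prec\sqrt h$.

To localize analytic functions we use
$$\omega_{k,\theta}(\xi)=\exp\Big(1-\sqrt{1+k(1-\xi e^{-i\theta})}\Big).$$
This function equals $1$ at $e^{i\theta}$ and $e^{1-\sqrt2}$ at $(1-1/k)e^{i\theta}$. It is bounded and analytic for $|\xi|<1+1/k$. On $\mathbb D$, its modulus is at most $\min\{1,\exp(1-\sqrt{k|\xi-e^{i\theta}|/2})\}$.

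### B. Two Systems and Their Syzygies

We use two choices of $U=(p,q)\in\mathbb C^{m+1}$, each with its product $Z=pq^{\mathsf T}$.

- *System 1:* $p=b$, $q=c$ and $m=L$.
- *System 2:* $p=(b,\tilde c)$, $q=(c,\tilde b)$ and $m=2L+1$.

In System 2, the entries of $Z$ include $z$ and $\tilde z$. On $\mathbb D_{N/Q}$, either $U$ differs negligibly, w.o.p., from a power series with i.i.d. $\mathcal{CN}(0,I_{m+1})$ coefficients.

For such a series, a *syzygy* is a vector $\lambda\in H^2(\mathbb D_{k'})$ with $\lambda^{\mathsf T}U=0$. By the Beurling–Lax theorem [16], the syzygies are exactly the functions $\Lambda x$ with $x\in H^2$. Here $\Lambda$ is a bounded analytic $(m+1)\times m$ matrix whose boundary values are isometries.

**Lemma 1.** *Let $4\le2k\le k'\le N$ and fix $\zeta\in\mathbb T_k$. W.h.p., every singular value of $\Lambda(\zeta)$ is $(k/k')^{1/(2m)}N^{o(1)}$.*

This lemma, proved in Appendix A, supplies both exponents in (2).

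### C. Locality

Pad $y$ with independent noise of variance $\nu$ to length $4(N_b+N_c)$, and take its DFT. We obtain *samples* of $z$ at roots of unity, with independent Gaussian noise. The posterior is unchanged.

Let $Q^7\le k\le N$. A *$k$-local observable* at angle $\theta$ is a function $\Gamma_\theta$, bounded by one, of two inputs:

- the samples within distance $Q^3/k$ of $e^{i\theta}$;
- the values of $u$ and $\tilde u$ at points of $\mathbb D$ within that distance.

It need only be measurable in the first input. In the second, it must be Lipschitz in sup norm, with a constant polynomial in $N$, on polynomially bounded values.

Put $h=k/Q^5$. Take a smooth nondecreasing $\varphi$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. To a tap at distance $t$ from the nearer end, assign the multipliers $\chi=\cos\varphi(t/h)$ and $\beta=\sin\varphi(t/h)$. Both vanish off the support. With an independent two-sided white Gaussian sequence $\Xi$, define the *edge part*
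$$a=\chi^2u+\chi\beta\,\Xi. \tag{4}$$
It determines the first and last $h$ taps of $u$. The *bulk* $u-a=\beta(\beta u-\chi\Xi)$ is $\beta$ times a white sequence independent of $a$.

Let $a_-$ and $\tilde a_-$ be the first $2h$ taps of $a$ and $\tilde a$, and put
$$\|a\|_{h',\theta}=\|\omega_{h',\theta}\,a_-\|+\|\omega_{h',\theta}\,\tilde a_-\|.$$

**Lemma 2.** *Let $(\Gamma_\theta)$ be a measurable family of $k$-local observables.*

*(i) For any weight $\psi(\theta)$ determined by $a$, w.o.p.*
$$\Big|\int\psi\,(\Gamma_\theta-\mathrm E[\Gamma_\theta|a])\,d\theta\Big|\prec Q^3k^{-1/2}\|\psi\|.$$

*(ii) For edge parts $a_1,a_2$ of norm at most $N$,*
$$\big|\mathrm E[\Gamma_\theta|a_1]-\mathrm E[\Gamma_\theta|a_2]\big|\le C\|a_1-a_2\|_{h,\theta}+1/N.$$

*(iii) Suppose $\Gamma_\theta\ge0$ and $\sup_\theta\mathrm E\Gamma_\theta\to0$. Regard $\Gamma$ as a function on $\mathbb T_k$. Then w.o.p. $\int\Gamma\,dP_\zeta=o(1)$, uniformly in $\zeta\in\mathbb T_{k/Q^7}$.*

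The proof is in Appendix B.

## III. Lower Bound

We construct a flow that moves $u$ appreciably while barely changing the joint law of $(u,y)$.

### A. Gauges and Leaks

Let $g=(f_1,f_2)$ be a pair of polynomials in $\zeta^{-1}$ without constant term. With $\phi=f_1-\bar f_2$ on $\mathbb T$, define
$$T(g)u=([\phi b],-[\phi c]),\qquad \ell(g,u)=\big(P_-(f_1u),P_-(f_2\tilde u)\big).$$
The brackets truncate to the original supports, and $P_-$ keeps the negative powers. The *leak* $\ell$ lists, up to signs and conjugation, the coefficients lost in truncation. Since $(\phi b)c-b(\phi c)=0$,
$$\|D_uT(g)u\|\le\|u\|_\infty\|\ell(g,u)\|. \tag{5}$$

Call $g$ *balanced* if $f_1=f_2$. Then $T(g)$ is skew-Hermitian, so its flow preserves the prior. On the space of balanced pairs we use the norm $\|f_1\|$.

**Lemma 3.** *Let $K\le h\le N/(10K)$ and $\tau=K^{-2}$. Let $Hg=(Kh)^{-1/2}\ell(g,u)$ act either on all pairs of degree at most $Kh$, with $m=L$, or on the balanced ones, with $m=2L+1$. Put $B=\tau^2(\tau^2+HH^*)^{-1}$. W.o.p.,*
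$$\|B\ell\|^2\le Q^{11}K^{-1/m}\|\ell\|^2$$
*for all $\ell$ of degree at most $h$ in $\zeta^{-1}$.*

The proof is in Appendix C.

### B. A Multiscale Vector Field

Let $h_j=K^{6+j}$ for $0\le j\le J$, where $J$ is maximal subject to $h_J\le N/10$. At level $j\ge1$, take $H_j$ and $B_j$ from Lemma 3 with $h=h_{j-1}$. Use balanced pairs if $h_j\le k_*$, and all pairs otherwise. Let $m_j$ be the corresponding value of $m$.

Start from $g_0=(\zeta^{-1},\zeta^{-1})$ and $\ell_0=\ell(g_0,u)$, and set
$$g_j=-\tau^{-2}H_j^*B_j\ell_{j-1},\qquad \ell_j=\ell_{j-1}+H_jg_j=B_j\ell_{j-1}.$$
With $R_j(g)=h_j^{-1/2}T(g)$, define
$$X(u)=T(g_0)u+\sum_{j=1}^JX_j(u),\qquad X_j(u)=R_j(g_j)u.$$
The total leak of $X$ is $\ell_J$.

Put $\pi_j=\prod_{1\le i\le j}K^{-1/m_i}$. We claim that, w.o.p.,
$$\|\ell_j\|^2+\|g_j\|^2+\|dg_j\|_{\rm HS}^2\le K^{O(1)}\pi_j, \tag{6}$$
where $d$ denotes the real derivative in $u$.

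The first two terms follow from Lemma 3, since $Q^{11J}\le K^{11}$ and $\|g_j\|\le\|\ell_{j-1}\|/\tau$. For the third, let $H_i[v]$ denote $H_i$ with $u$ replaced by $v$. Then
$$dB_i[v]=-\tau^{-2}B_i\big(H_i[v]H_i^*+H_iH_i[v]^*\big)B_i.$$
We have $\|H_i\|\prec1$. The maps $v\mapsto H_i[v]x$ and $v\mapsto H_i[v]^*x$ have Hilbert–Schmidt norm at most $C\|x\|$, because each has $O(h_i)$ nonzero columns of norm $O(h_i^{-1/2}\|x\|)$.

Each term of the product rule differentiates only one factor. That factor costs $K^{O(1)}$, and its output still has degree at most $h_i$, so the other factors contract as before. This proves (6).

Also, $\|X_j\|\prec h_j^{-1/2}\tau^{-1}\sqrt N\le K^{-3/2}\sqrt N$. We multiply $\sum_jX_j$ by a smooth function of its norm that equals one below $\sqrt N/K$ and zero above $2\sqrt N/K$. This changes nothing w.o.p., and it ensures that
$$\|X(u)-T(g_0)u\|\le2\sqrt N/K\quad\text{for all }u. \tag{7}$$
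These fields and their derivatives are polynomially bounded in $N$ and $\|u\|$. Exceptional events therefore contribute negligibly to the expectations below.

### C. Fisher Information

The score of the joint density along $X$ is
$$\mathcal S=\frac{\operatorname{div}_u(p_{u,y}X)}{p_{u,y}}=\frac2\nu\operatorname{Re}\langle w,D_uX\rangle-\delta X,\qquad \delta X=2\operatorname{Re}\langle u,X\rangle-\operatorname{div}X.$$
By (5) and (6), its first term has second moment at most $K^{O(1)}S\pi_J\le K^{O(1)}/\Delta$. The field $T(g_0)u$ contributes nothing to $\delta X$.

*Unbalanced levels.* The Gaussian divergence inequality [17] gives
$$\mathrm E(\delta X_j)^2\le C\,\mathrm E\big(\|X_j\|^2+\|dX_j\|_{\rm HS}^2\big)\le K^{O(1)}\pi_jN/h_j.$$
Here we used $\|T(g)\|_{\rm HS}^2\le CN\|g\|^2$ and $\|u\|_\infty^2\prec N$. At these levels $h_j>k_*$ and $\pi_j\le K^{O(1)}k_*^{-1/(2L+1)}$. Since $N/k_*\le S(k_*/N)^{1/L}$, the bound is at most $K^{O(1)}/\Delta$.

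*Balanced levels.* Here the factor $N/h_j$ must be avoided. Let $\gamma_i$ be the coordinates of $g_j$ in the standard real basis. Let $Y_i$ be the image of the $i$th basis vector under $R_j$, viewed both as a matrix and as a linear vector field. Each $Y_i$ preserves the prior, so $\delta X_j=-\sum_iY_i\gamma_i$. Two integrations by parts give
$$\mathrm E(\delta X_j)^2=\mathrm E\sum_{i,l}(Y_i\gamma_l)(Y_l\gamma_i)-\mathrm E\sum_{i,l}\gamma_l\,[Y_l,Y_i]\gamma_i. \tag{8}$$

Let $P_{\rm e}$ keep the first and last $h_j$ taps, which are the only ones on which $g_j$ depends. In $P_{\rm e}Y_iu$ and $P_{\rm e}Y_lY_iu$ we may replace $u$ by its first and last $3h_j$ taps, denoted $u_{\rm e}$. The map $g\mapsto R_j(g)u_{\rm e}$ has norm $\prec1$. Hence the first sum in (8) is $\prec\|dg_j\|_{\rm HS}^2$.

The absolute value of the second sum is at most
$$\|dg_j\|_{\rm HS}\Big(\sum_i\big\|P_{\rm e}[R_j(g_j),Y_i]u_{\rm e}\big\|^2\Big)^{1/2}\prec\|dg_j\|_{\rm HS}\|g_j\|.$$
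For one order of the commutator, use $\sum_i\|Y_i\|^2\le C$. For the other, use $\|P_{\rm e}R_j(g_j)\|_{\rm HS}\le C\|g_j\|$. Thus (8) is at most $K^{O(1)}$, and
$$\mathrm E\mathcal S^2\le K^{O(1)}(1+1/\Delta)\le K^{O(1)}N^d. \tag{9}$$

### D. Proof of Parts (a) and (c)

By (7), $X$ has a complete flow $\Phi_s$. The $s$-derivative of the density of $(\Phi_su,y)$ is the pushforward of $-p_{u,y}\mathcal S$. So this law is within $|s|\,\mathrm E|\mathcal S|$ of the law of $(u,y)$ in total variation. Put $s_0=N^{-d/2-\epsilon/4}$. By (9), $s_0\mathrm E|\mathcal S|\to0$ when $\kappa$ is small.

Fix an integer $r$. For $s\le rs_0$, (7) gives $\Phi_su=u+sT(g_0)u+o(s\sqrt N)$ w.h.p. The two components of $T(g_0)u$ have norms of order $\sqrt N$ and are asymptotically orthogonal to $b$ and $c$. Hence the channels at times $s_0,2s_0,\dots,rs_0$ are separated by angles of order $s_0$.

W.h.p., an estimate can therefore have NMSE below $N^{-d-\epsilon}$ against at most one of these channels. Each of the $r$ events has, up to $o(1)$, the same probability as success against $b$. That probability is thus at most $1/r+o(1)$. The same argument applies to $c$, and $r$ is arbitrary. This proves (a).

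For (c), construct $X$ with no balanced levels. Then, w.h.p., $\|D_uX\|^2\le K^{O(1)}N^{1-1/L}$ and $\|\Pi X\|^2$ is of order $N$. Almost surely, $\ker D_u=\mathbb C(b,-c)\subset\ker\Pi$. Consequently,
$$\mathrm{CRB}\ge\frac{\nu\|\Pi X\|^2}{\|b\|^2\|D_uX\|^2}\ge\frac{N^{1/L}}{K^{O(1)}S}.$$
Taking $\kappa$ small proves (c). ∎

## IV. Upper Bound

### A. Local Estimates and Replicas

Say that $Z$ is *known to accuracy $\eta$ at scale $k$* if there are estimates $\hat Z(\xi)$, $\xi\in\mathbb T_k$, such that:

- $\hat Z(\xi)$ uses only the samples within distance $Q^3/k$ of $\xi/|\xi|$;
- w.o.p., $|\hat Z-Z|\le\eta k$ on $\mathbb T_k$.

All our accuracies are at least $N^{-C}$, so it suffices to construct estimates on a net of polynomial size. Randomized estimates can be made deterministic by fixing their random seeds. By symmetry, $\tilde z$ is known whenever $z$ is.

The *replica* $u'$ for an arc is a conditionally independent draw from the posterior given the samples in that arc. It has the same joint law with those samples as $u$. Primes on signals refer to the replica. In particular, $Z'(\zeta)$ is an estimate of $Z(\zeta)$.

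The function $\log|Z-Z'|$ is subharmonic and, w.o.p., at most $C\log N$. A bound on $|Z-Z'|$ that holds on a circle, outside a set of harmonic measure $o(1)$, therefore passes to the interior with a loss $N^{o(1)}$. This has two consequences.

*Extrapolation.* Suppose $Z$ is known to accuracy $\eta$ at scale $k$, and let $\zeta\in\mathbb D_k$. If the replica's arc contains the samples used by $\hat Z(\xi)$ for all $|\xi-\zeta|\le Q/k(\zeta)$, then w.o.p. $|Z(\zeta)-Z'(\zeta)|\prec\eta k$.

*Amplification.* Suppose local estimates at scale $n$ have error at most $\eta n$ merely w.h.p. at each point, uniformly over the points. Then $Z$ is known to accuracy $Q^8\eta$ at scale $n/Q^7$.

To see this, apply Lemma 2(iii) to
$$\Gamma=\min\big\{1,\ (|\hat Z-Z|/(\eta n)-1)_+\big\}.$$
For $\zeta\in\mathbb T_{n/Q^7}$, take the replica for the arc of radius $Q^2/k(\zeta)$. W.o.p., both $Z$ and $Z'$ are within $2\eta n$ of $\hat Z$ outside a set of harmonic measure $o(1)$. Hence $|Z(\zeta)-Z'(\zeta)|\prec\eta n$.

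### B. Rigidity

Two typical signals with close products differ by an analytic gauge. Put
$$\Omega(\theta,R)=\{\xi:|\log(\xi e^{-i\theta})|<R\},\qquad \tilde F(\xi)=\overline{F(1/\bar\xi)}.$$

**Lemma 4.** *Let $(u,u')$ be any coupling of two draws from the prior, and let $N^{-C}\le\delta\le1$. Let $\Omega$ be the Riemann sphere, or $\Omega(\theta,R)$ with $Q/N\le R\le1/2$. Suppose that, w.o.p.,*
$$|z-z'|+|\tilde z-\tilde z'|\le\delta k(\xi)\quad\text{at all }\xi\in\Omega\cap\mathbb D.$$
*Then there are a holomorphic function $F$ on $\Omega$, determined by $(u,u')$, and an event $\mathcal E$ of probability at least $1-\delta^2$, such that*
$$\mathrm E\big[1_{\mathcal E}\big(|c'-Fc|^2+|b-Fb'|^2\big)(\xi)\big]\prec\delta^2k(\xi) \tag{10}$$
*uniformly for $\xi\in\Omega$ with $\frac12\le|\xi|\le1$. The same holds with tildes. In the local case, w.h.p.,*
$$\begin{aligned}|F|+R|\partial F|&\prec1&&\text{on }\Omega(\theta,R/2),\\ |F\tilde F-1|&\prec\sqrt Q\,\big(\delta+(NR)^{-1/2}\big)&&\text{on }\Omega':=\Omega(\theta,R/\sqrt Q).\end{aligned} \tag{11}$$

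The proof is in Appendix D. The last line is where the flatness of the prior spectrum is used.

### C. One Scale

Let $k_j=N(KQ^7)^{-j}$. At scale $k_0=N$, $z$ is known to accuracy $\eta_0=Q/\sqrt S$. Indeed, multiply the padded data by a smooth time window equal to one on the support of $z$, and evaluate at $\xi$. The resulting kernel on the samples is negligible beyond distance $Q/N$, and the noise is $\prec\sqrt{N\nu}$. This estimate works throughout the annulus between $\mathbb T_N$ and $\mathbb T$.

**Proposition 5.** *Let $k=k_j\ge K^2$ and $\eta_0\le\eta\le K^{-A}$, where $A$ is a large absolute constant. Suppose that $z$ is known to accuracy $\eta$ at scales $k_0,\dots,k_j$. Whenever System 2 is used below, assume also that $k\le\eta^2N$.*

*(i) In either system, if $Z$ is known to accuracy $\eta$ at scale $k_j$, then it is known to accuracy $Q^{15}K^{1/(2m)}\eta$ at scale $k_{j+1}$.*

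*(ii) The matrix $Z$ of System 2 is known to accuracy $K^{O(1)}\eta$ at scale $k_{j+1}$.*

*Proof.* Let $n=k/K$ and $\zeta=(1-1/n)e^{i\theta}$. Take the replica for the arc of radius $Q^{5/2}/n$ about $e^{i\theta}$. By amplification, it suffices to bound $|Z(\zeta)-Z'(\zeta)|$ w.h.p. by $Q^7K^{1/(2m)}\eta n$ in (i), and by $K^{O(1)}\eta n$ in (ii). The bounds below hold w.h.p., uniformly in $\theta$.

*1) The gauge.* Extrapolation from the earlier scales verifies the hypothesis of Lemma 4 with $R=Q/n$ and $\delta=K^2\eta$. Integrate (10), apply Markov's inequality, and use the sub-mean-value inequality on discs of radius $1/(2k)$. Since $kR=KQ$, this gives
$$|c'-Fc|+|b-Fb'|\le K^{O(1)}\eta\sqrt k\quad\text{on }\Omega'\cap\mathbb D_k, \tag{12}$$
and the same with tildes. By (11),
$$|\partial F|\prec n/Q,\qquad |F\tilde F-1|\prec K^3\eta+\sqrt{n/N}\quad\text{on }\Omega'. \tag{13}$$
Moreover, $|F|=1+o(1)$ on $\Omega(\theta,RQ^{-1/4})$. Using $k\le\eta^2N$ in System 2, we obtain in either system
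$$|p'-p/F|+|q'-Fq|\le K^{O(1)}\eta\sqrt k\quad\text{on }\Omega'\cap\mathbb D_k. \tag{14}$$
This proves (ii).

*2) Linearization.* Put $\omega=\omega_{n,\theta}$ and $k'=k/Q^6$, and work in $H^2(\mathbb D_{k'})$. Evaluation at $\zeta$ has norm at most $C\sqrt n$. For a bounded analytic $V=(V_p,V_q)$, define
$$D_Vv=v_pV_q^{\mathsf T}+V_pv_q^{\mathsf T},\qquad \mathcal A_Vs=\big(D_VD_V^*(\eta+D_VD_V^*)^{-1}s\big)(\zeta).$$
The spectral theorem and the resolvent identity give
$$\begin{aligned}|\mathcal A_VD_Vv-(D_Vv)(\zeta)|&\le C\sqrt{\eta n}\,\|v\|,\\ \|\mathcal A_V-\mathcal A_W\|&\le C\sqrt{n/\eta}\,\|V-W\|_\infty.\end{aligned} \tag{15}$$

Set $V'=\omega U'/\sqrt k$. We claim that
$$\|\mathcal A_{V'}\|\prec\sqrt n\,(n/k')^{\frac12-\frac1{2m}}\le Q^3\sqrt n\,K^{-\frac12+\frac1{2m}}. \tag{16}$$
By (15) and equality in law, we may replace $U'$ by a Gaussian power series $U$. The operator inside $\mathcal A_{V'}$ is then a contraction into the range of $D_U$. So it suffices to bound $|s(\zeta)|/\|s\|$ for $s=D_Uv$.

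Pointwise, $D_U$ has kernel spanned by $(p,-q)$. Its other singular values lie between $\min(|p|,|q|)$ and $|U|$. Let $\Lambda$ generate the syzygies of $(p,-q)$. On $\mathbb T_{k'}$ we have $|\Lambda^{\mathsf T}v|\le|s|/\min(|p|,|q|)$. Multiplying by the outer function of modulus $\min(|p|,|q|)$ and using Jensen's inequality gives
$$|(\Lambda^{\mathsf T}v)(\zeta)|\le C\sqrt n\,\|s\|\int\frac{dP_\zeta}{\min(|p|,|q|)}\prec\sqrt{n/k'}\,\|s\|.$$
Finally, $|s(\zeta)|\le|U(\zeta)|\,|(\Lambda^{\mathsf T}v)(\zeta)|/\sigma_{\min}(\Lambda(\zeta))$. Lemma 1 now gives (16).

Let $G_\pm$ be Taylor polynomials of $F^{\pm1}$ at $e^{i\theta}$, of a large fixed degree $r$. Their error on $\Omega'$ is $O(Q^{-r/4})$. Round their coefficients to a grid fine enough to preserve this bound. The pair $(G_-,G_+)$ then belongs to a deterministic list of polynomial size.

Put $W=\omega\,(G_-p,G_+q)/\sqrt k$. By (14) and the decay of $\omega$,
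$$\|W-V'\|_\infty+\sqrt n\,\|W-V'\|\le K^{O(1)}\eta. \tag{17}$$
For large $r$, expanding $kW_pW_q^{\mathsf T}$ about $V'$ shows that $s=\omega^2(Z-Z')$ equals $kD_{V'}(W-V')$, up to an error of norm $K^{O(1)}\eta^2k/\sqrt n$. By (15),
$$|s(\zeta)-\mathcal A_{V'}s|\le K^{O(1)}\eta^{3/2}k. \tag{18}$$

*3) The biases cancel.* Let $\Gamma_\vartheta$ be the value of $(Z-\hat Z)/(\eta k)$ at angle $\vartheta$ on $\mathbb T_k$, projected onto the unit ball. It is a $k$-local observable. Define $\Gamma'_\vartheta$ similarly from $Z'$. W.o.p.,
$$Z-Z'=\eta k\,(\Gamma-\Gamma')\quad\text{on the arc }I=\{|\vartheta-\theta|\le\sqrt Q/(2n)\}.$$

Let $\phi=F/|F|$ on $\mathbb T\cap\Omega'$ wherever this is defined, and let $\phi=1$ elsewhere. Write $\phi\cdot(b,c)=(\bar\phi b,\phi c)$. Form the edge part $a$ by (4), with $h=k/Q^5$. Form $a'$ from $u'$ and $\Xi'=\phi\cdot\Xi$.

Multiplication by $\phi$ is unitary, so $\Xi'$ is white and independent of $(u,u',y)$. Thus $(a',u')$ and $(a,u)$ have the same joint law with the local samples. Let $\bar\Gamma_\vartheta=\mathrm E[\Gamma_\vartheta|a]$, and let $\bar\Gamma'_\vartheta$ be the same function evaluated at $a'$.

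Fix $\vartheta\in I$ and put $\alpha=\phi(e^{i\vartheta})$. Within distance $3Q/h$ of $e^{i\vartheta}$, (13) gives $|F-\alpha|+|\tilde F-\bar\alpha|\prec K^{-1/2}$. We compare the two terms of (4) in turn.

- The first $2h$ taps of $\chi^2u$ are obtained by convolving $u|_{\mathbb T_h}$ with a kernel of bounded $L^1$ norm that is negligible beyond $Q/h$. To construct the kernel, extend the multiplier $\chi^2(1-1/h)^{-t}$ smoothly to negative $t$. By (12), this term contributes $\prec\sqrt{h/K}$ to $(a'-\alpha\cdot a)_-$ within $Q/h$ of $e^{i\vartheta}$.
- Given $\phi$, the term involving $\Xi'-\alpha\cdot\Xi$ is Gaussian, with pointwise variance $\prec h/K$ in the same region.

The other end is treated identically. Hence $\|a'-\alpha\cdot a\|_{h,\vartheta}\prec K^{-1/2}$, uniformly on $I$. A constant phase leaves $y$, $Z$ and the law of the bulk unchanged, so $\mathrm E[\Gamma_\vartheta|\alpha\cdot a]=\bar\Gamma_\vartheta$. Lemma 2(ii) gives
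$$|\bar\Gamma_\vartheta-\bar\Gamma'_\vartheta|\prec K^{-1/2}\quad\text{on }I. \tag{19}$$

*4) The fluctuations average out.* Restriction from $H^2(\mathbb D_k)$ to $H^2(\mathbb D_{k'})$ is a contraction. Thus $x\mapsto\mathcal A_V(\omega^2x)$ is integration over $\mathbb T_k$ against a weight $\psi_V$ that contains the factor $\omega^2$. This weight satisfies
$$\|\psi_V\|+\sqrt n\,\|\psi_V\|_{L^1}\le C\|\mathcal A_V\|,$$
and its mass outside $I$ is negligible. Differences of weights obey the corresponding bound. Up to a negligible error,
$$\frac{\mathcal A_{V'}s}{\eta k}=\int_I\psi_{V'}(\Gamma-\bar\Gamma)-\int_I\psi_{V'}(\Gamma'-\bar\Gamma')+\int_I\psi_{V'}(\bar\Gamma-\bar\Gamma').$$

By (19), the third integral is $\prec k^{-1/2}\|\mathcal A_{V'}\|$.

On $\mathbb D_{k'}$, taps beyond the first $h=Qk'$ are negligible. So $V'$ may be regarded as a function of $a'$. Lemma 2(i) then bounds the second integral by $\prec Q^3k^{-1/2}\|\mathcal A_{V'}\|$.

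In the first integral, replace $V'$ by $W$. By (15) and (17), this costs $K^{O(1)}\sqrt\eta$. For each fixed pair $(G_-,G_+)$ on the list, $W$ may be regarded as a function of $a$. Lemma 2(i) and a union bound over the list give the same estimate as for the second integral, up to another $K^{O(1)}\sqrt\eta$.

Combining these estimates with (16) and (18),
$$|Z(\zeta)-Z'(\zeta)|\prec Q^6K^{1/(2m)}\eta n+K^{O(1)}\eta^{3/2}k.$$
The first term dominates when $A$ is large. This proves (i). ∎

### D. Proof of Part (b)

The claim is trivial when $d=0$, so assume $\Delta=N^{-d}$ with $d>0$. Starting from $\eta_0$, apply Proposition 5 as follows, stopping as soon as $k_j<K^2$.

1. While $k_j>k_*$, use part (i) in System 1. The squared accuracy stays below $K^{O(1)}(N/k_*)^{1/L}/S$.
2. If we have not stopped, then $k_*>1$, and this bound equals $K^{O(1)}k_*/N$. Increase $\eta$ if necessary so that $\eta^2\ge k_*/N$, and use part (ii) once.
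3. Continue with part (i) in System 2.

There are at most $1/\kappa$ steps, so all powers of $Q$ together cost $K^{O(1)}$. Throughout the iteration, $\eta^2\le K^{O(1)}\Delta$. For small $\kappa$, this also ensures $\eta\le K^{-A}$.

Now take the replica for the entire circle, which is a draw from the posterior. Extrapolation verifies the hypothesis of Lemma 4 on the sphere, with $\delta^2=K^{O(1)}\Delta$. There $F$ is constant. Integrating (10) over $\mathbb T$ gives
$$\mathrm E\big[1_{\mathcal E}(\|c'-Fc\|^2+\|b-Fb'\|^2)\big]\prec\delta^2N.$$
Both $\|c'\|^2$ and $\|b\|^2$ exceed $N/2$ w.o.p. The NMSE is the squared sine of the angle between the two vectors, so it is symmetric and at most one. The expected sum of the two NMSEs is therefore at most $K^{O(1)}\Delta$. Taking $\kappa$ small proves (b). ∎

## V. Conclusion

We determined the MMSE exponent of totally blind deconvolution for i.i.d. complex Gaussian taps and symbols, a fixed number $L\ge2$ of blocks, and comparable lengths. The prior ties the two ends of each sequence together. As a result, it can be worth a power of $N$ relative to the deterministic CRB. This is consistent with the advantage of Bayesian inference reported in [1], although an exponent does not predict a particular finite-length gain.

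Three questions remain. We do not know whether P-BiG-AMP, or another efficient algorithm, attains the whole curve. Below $S=N^{1/(2L)}$, our lower bound is $N^{-o(1)}$ and we have not improved it to a constant. Finally, the proofs do not cover finite-alphabet symbols.

## Appendix A: Proof of Lemma 1

Almost surely $U$ has no zero in $\mathbb D_{k'}$. Put
$$M=\Lambda(\zeta)\Lambda(\zeta)^*,\qquad \mathcal F=\{e:e^{\mathsf T}U(\zeta)=0\},\qquad G=\exp\int\log|U|^2\,dP_\zeta.$$

*The product of the singular values.* The vector of signed maximal minors of $\Lambda$ is $gU$, for a bounded analytic scalar $g$. By the Cauchy–Binet formula, $|g||U|=1$ on the boundary.

For fixed $j$, the $m$ syzygies $U_je_i-U_ie_j$, $i\ne j$, form a matrix $\Lambda x$ with $x$ bounded and analytic. Comparing minors gives $g\det x=\pm U_j^{m-1}$. Since $U$ has no zero, $1/g$ is bounded. Thus $\log|g|$ is the Poisson integral of its boundary values, and
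$$\det(M|_{\mathcal F})=|U(\zeta)|^2/G. \tag{20}$$
Jensen's inequality gives $(\int|U|^{-2}dP_\zeta)^{-1}\le G\le\int|U|^2dP_\zeta$. Hence (20) is $\prec k/k'$ w.h.p. It remains to bound the smallest singular value from below.

*Inserting a zero.* Since $\Lambda$ is isometric on the boundary, minimization over syzygies gives
$$\min_{\lambda(\zeta)=e}\int|\lambda|^2dP_\zeta=e^*M^+e\quad(e\in\mathcal F),\qquad \min_{\lambda_1(\zeta)=1}\int|\lambda|^2dP_\zeta=\frac1{M_{11}}.$$

Let $\beta(\xi)=(\xi-\zeta)/(1-\bar\zeta\xi)$ and $U^\flat=(\beta U_1,U_2,\dots,U_{m+1})$. If $\lambda$ is a syzygy of $U$, then $(\lambda_1,\beta\lambda_2,\dots,\beta\lambda_{m+1})$ is a syzygy of $U^\flat$. It has no larger norm, and its value at $\zeta$ is $\lambda_1(\zeta)e_1$. Therefore $e_1^*(M^\flat)^+e_1\le1/M_{11}$.

Let $A=|U(\zeta)|^2M^+$, acting on $\mathcal F$. The projection of $e_1$ onto $\mathcal F$ has norm $|U^\flat(\zeta)|/|U(\zeta)|$. Writing $\hat e$ for its direction, we obtain
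$$e_1^*A^\flat e_1\le(\hat e^*A^{-1}\hat e)^{-1}. \tag{21}$$

*Averaging.* The series $U^\flat$ has the law of $U$ conditioned on $U_1(\zeta)=0$ [11, Prop. 12]. Put $t=(1-|\zeta|^2)|U(\zeta)|^2$, and define $t^\flat\le t$ similarly. These variables have Gamma laws of shapes $m+1$ and $m$, whose density ratio at $x$ is $x/m$.

Given $U$, let $e$ be a uniform unit vector in $\mathcal F$. Up to a unitary change of coordinates, $(U,e)$ has the law of $(U,\hat e)$. It also has the law of $(U^\flat,e_1)$ reweighted by $t^\flat/m$. So (21) yields
$$\mathrm E(e^*Ae)^m\le\frac1m\mathrm E\big[t\,(e^*A^{-1}e)^{-m}\big]=\frac1m\mathrm E[t\det A].$$
The equality follows by evaluating $\int_{\mathcal F}\exp(-x^*A^{-1}x)\,dx$ in polar coordinates.

By (20), $\det A=|U(\zeta)|^{2(m-1)}G$. Hence $\mathrm E\|A\|^m\le Ck^{m-1}k'$. W.h.p., the smallest squared singular value $|U(\zeta)|^2/\|A\|$ is at least $(k/k')^{1/m}N^{-o(1)}$. Together with (20), this proves the lemma. ∎

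## Appendix B: Proof of Lemma 2

*(i)* Condition on $a$, whose norm is at most $N$ w.o.p. The relevant values of the bulk, and of its reversal, are convolutions of white noise on $\mathbb T$. Their Fourier multipliers are smooth at scale $h$. Repeated summation by parts shows that the kernels are negligible beyond distance $Q/h$.

Truncate the kernels there. This changes the means of the samples negligibly, so their noise can be coupled to leave the samples unchanged w.o.p. By the Lipschitz assumption, the observables and their conditional means then change negligibly.

Partition the circle into an even number of arcs of length about $10Q/h$. The integrals over alternate arcs are now independent. The integral over an arc $I$ is bounded by $C\sqrt{Q/h}\,\|\psi1_I\|$. Hoeffding's inequality proves (i), since $\sqrt{Q/h}=Q^3k^{-1/2}$.

*(ii)* For $h\le h'\le Qh$ and a large fixed $r$, put
$$\rho(\xi)=1-\big(1-(\xi e^{-i\theta})^{2h}\omega_{h',\theta}(\xi)\big)^r.$$
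This function has three properties.

- Its coefficients vanish below degree $2h$ and are negligible beyond degree $Qh'$.
- On $\mathbb T$, $|\rho|\le C|\omega_{h',\theta}|$.
- Within distance $2Q^3/k$ of $e^{i\theta}$, on both sides of $\mathbb T$, $\rho=1+O(Q^{-r})$.

Truncate $\rho\,(a_1-a_2)_-$ at degree $Qh'$, and make the reversed construction at the other end. The sum is a vector $v$ supported where $\beta=1$, with $\|v\|\le C\|a_1-a_2\|_{h',\theta}$.

On the inputs of $\Gamma_\theta$, adding $v$ to the bulk imitates changing $a_2$ to $a_1$. The error is below any prescribed power of $1/N$ when $r$ is large, and it is absorbed as in (i). A shift by $v$ changes the law of the bulk by at most $C\|v\|$ in total variation. Taking $h'=h$ proves (ii).

*(iii)* Now take $h'=Qh$. W.o.p., $\|a\|\le N$ and $\sup_\theta\|a\|_{Qh,\theta}\le1$, because the latter quantity is $\prec Q^{-1/2}$. For each $\theta$, some such $a$ has $\mathrm E[\Gamma_\theta|a]\le2\mathrm E\Gamma_\theta$.

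Any other such edge part is imitated by a bulk shift of bounded norm, whose likelihood ratio has bounded second moment. By the Cauchy–Schwarz inequality, $\mathrm E[\Gamma_\theta|a]=o(1)$ uniformly over all such $a$ and $\theta$. Apply (i) to the density of $P_\zeta$, which has norm $O(\sqrt{k/Q^7})$. The fluctuation is $\prec Q^{-1/2}$. A net in $\zeta$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

In the balanced case, take $U=(u,\tilde u)$. Otherwise $H$ is a direct sum, and we take $U=u$ or $U=\tilde u$. Write vectors of the leak space as $\overline{\zeta\lambda}$, with $\deg\lambda<Kh$.

We have $\|B\ell\|^2\le\langle\ell,B\ell\rangle$ and $B^{-1}=I+\tau^{-2}HH^*$. By duality, it suffices to prove
$$\|[\lambda]_{<h}\|^2\le Q^{11}K^{-1/m}\Big(\|\lambda\|^2+\frac{\|[\lambda^{\mathsf T}U]_{<Kh}\|^2}{\tau^2Kh}\Big), \tag{22}$$
where $[\cdot]_{<h}$ keeps the first $h$ coefficients.

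Put $k'=Kh/Q$ and $k=Q^7h$. On $\mathbb T_{k'}$, let $W=I+\bar UU^{\mathsf T}/(\tau^2Kh)$. A Hermitian weight that is bounded above and below factors as $W=O^*O$, with $O^{\pm1}$ bounded and analytic [16]. Define
$$\rho(\xi)=\|O(\xi)^{-1}\|=\sup\Big\{|\lambda(\xi)|:\lambda\in H^2,\ \int\lambda^*W\lambda\,dP_\xi\le1\Big\}\le1.$$
Then
$$\|[\lambda]_{<h}\|^2\le C\int_{\mathbb T_h}|\lambda|^2\le C\sup_{\mathbb T_h}\rho^2\int_{\mathbb T_{k'}}\lambda^*W\lambda.$$
Coefficients of degree at least $Kh$ are negligible on $\mathbb T_{k'}$. So (22) follows once we show that $\sup_{\mathbb T_h}\rho\le Q^5K^{-1/(2m)}$ w.o.p.

*One point.* Fix $\xi=(1-1/k)e^{i\theta}$ and $\omega=\omega_{k,\theta}$. Since $\rho$ is Lipschitz in $U$ with a polynomial constant, we may replace $U$ by the Gaussian power series. Put
$$\varphi=\frac{(\bar U_1,\bar U_2,0,\dots,0)}{|U_1|^2+|U_2|^2},\qquad v=(U_2,-U_1,0,\dots,0).$$
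Differentiation gives $\bar\partial\varphi=tv$, where
$$|t|=\frac{|U_2\partial U_1-U_1\partial U_2|}{(|U_1|^2+|U_2|^2)^2}.$$
Conditioning on $(U_1,U_2)$ shows that $\mathrm E|t|\le C$ at every point, because a Gaussian vector in $\mathbb C^2$ has a finite inverse third moment.

Let $g$ be the Cauchy transform of $\omega t$ over $\mathbb D_{k'}$. Then $\bar\partial g=\omega t$, and $\mathrm E|g|\le C/k$ at every point. The vector $\mu=\omega\varphi-gv$ is analytic and satisfies $\mu^{\mathsf T}U=\omega$. W.h.p., $\int|\mu|\,dP_\xi\prec\sqrt{k'}/k$.

Suppose that $\int\lambda^*W\lambda\,dP_\xi\le1$. Then
$$\int|\lambda^{\mathsf T}U|\,dP_\xi\int|\mu|\,dP_\xi\le1/K.$$
The vector $\lambda^\flat=\omega\lambda-(\lambda^{\mathsf T}U)\mu$ is a syzygy. By subharmonicity, it differs from $\omega\lambda$ at $\xi$ by at most $1/K$. By the Cauchy–Schwarz inequality, $\int|\lambda^\flat|^{1/2}dP_\xi\le2$.

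Write $\lambda^\flat=\Lambda x$. Subharmonicity of $|x|^{1/2}$ gives $|\lambda^\flat(\xi)|\le4\|\Lambda(\xi)\|$. Since $k/k'=Q^8/K$, Lemma 1 shows that $\rho(\xi)\le Q^3K^{-1/(2m)}$ w.h.p.

*All points.* Define $\rho_{\rm loc}(\xi)$ by replacing $W$ with $I$ beyond distance $Q/k$ from $\xi$. The altered set has harmonic measure $O(1/Q)$. Multiplying $\lambda$ by an outer function of modulus $\|W\|^{-1/2}$ there, and one elsewhere, shows that $\rho\le\rho_{\rm loc}\le2\rho$ w.o.p.

A Lipschitz cutoff of $\rho_{\rm loc}$ is a $k$-local observable. By Lemma 2(iii), w.o.p. the subset of $\mathbb T_k$ where $\rho>Q^4K^{-1/(2m)}$ has harmonic measure $o(1)$ from every point of $\mathbb T_h$. Since $\log\rho$ is subharmonic and nonpositive, $\sup_{\mathbb T_h}\rho\prec Q^4K^{-1/(2m)}$. ∎

## Appendix D: Proof of Lemma 4

Let $\mathcal E$ be the event that the hypothesis holds, that (3) holds for both signals, and that $|c|,|\tilde c|\ge N^{-C}$ on $\mathbb D$. A net of mesh $\rho$ has $O(\rho^{-2})$ points, and $|c|\le N^2\rho$ at any one of them with probability $O((N^2\rho)^4)$. Thus $\Pr(\mathcal E^c)\le\delta^2$ for large $C$. We work on $\mathcal E$.

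Define
$$f=\frac{c^*c'}{|c|^2},\qquad e=\frac{|c'-fc|}{|c|},\qquad \mu=\partial\bar\partial\log|c|^2.$$
Differentiation gives $\bar\partial f=(\partial c)^*(c'-fc)/|c|^2$, and hence $|\bar\partial f|\le e\sqrt\mu$.

We have $b\,c\wedge c'=(z-z')\wedge c'$ and $|c'|\prec\sqrt k$, where $k=k(\zeta)$. For each fixed $0<t<1$, it follows that
$$e^2\prec\min\Big\{\frac k{|c|^2},\frac{\delta^2k^3}{|b|^2|c|^4}\Big\}\le\delta^{2t}\Big(\frac k{|b|^2}\Big)^t\Big(\frac k{|c|^2}\Big)^{1+t}.$$
The product of the last two factors has bounded expectation, because $b$ and $c$ are independent and $L\ge2$. Taking $t$ arbitrarily close to one gives $\mathrm E[1_{\mathcal E}e^2]\prec\delta^2$ on $\Omega\cap\mathbb D$.

For $|\xi|\le2$, put
$$\mathcal J(\xi)=\int_{\Omega\cap\mathbb D}\frac{|\bar\partial f(\zeta)|}{|\xi-\zeta|}\,dA(\zeta).$$
The numerator is polynomially bounded, so a disc of radius $N^{-C}$ about $\xi$ contributes less than $\delta$ when $C$ is large. On the remaining region, the square of the integral is at most
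$$\int\frac{\mu\,dA}{1+k(\zeta)|\xi-\zeta|}\ \cdot\ \int\frac{e^2\,(1+k(\zeta)|\xi-\zeta|)}{|\xi-\zeta|^2}\,dA.$$

By Jensen's formula, the $\mu$-mass of each disc of radius $1/k(\zeta)$ about a point $\zeta\in\mathbb D$ is $O(\log N)$. Summing over a cover by such discs, at dyadic depths, shows that the first factor is $\prec1$. The second factor has expectation $\prec\delta^2$. Therefore $\mathrm E[1_{\mathcal E}\mathcal J(\xi)^2]\prec\delta^2$.

The reversed signals give the function $\overline{f(1/\bar\zeta)}$ and a corresponding integral $\tilde{\mathcal J}$, which obeys the same bound. Define
$$F(\xi)=f(\xi)-\frac1\pi\int_\Omega\frac{\bar\partial f(\zeta)}{\xi-\zeta}\,dA(\zeta).$$
This function is holomorphic on $\Omega$. When $\Omega$ is the sphere, it is bounded and hence constant. Inverting the exterior part of the integral gives, for $\frac12\le|\xi|\le2$,
$$|f-F|(\xi)\le C\big(\mathcal J(\xi)+\tilde{\mathcal J}(0)+\tilde{\mathcal J}(1/\bar\xi)\big).$$
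Now (10) follows from $\mathrm E|c|^{-2}\le C/k$ and the relations
$$|c'-Fc|\le(e+|f-F|)\,|c|,\qquad (b-Fb')c=z-z'+b'(c'-Fc).$$
The reversed statement follows in the same way.

It remains to prove (11). We have $\mathrm E[1_{\mathcal E}|F|^2]\prec1$ throughout $\Omega$. Markov's inequality and Cauchy's estimates give the first line. For every arc $I\subset\mathbb T\cap\Omega(\theta,R/2)$,
$$LN_c\int_I(|F|^2-1)=\int_I(|Fc|^2-|c'|^2)+\int_I(|c'|^2-LN_c)-\int_I|F|^2(|c|^2-LN_c).$$
W.h.p., uniformly in $I$, the first term on the right is $\prec NR\delta$ by (10). The other two are $\prec\sqrt{NR}$ by (3) and integration by parts.

Hence the primitive
$$\Psi(x)=\int_\theta^x(F\tilde F-1)(e^{it})\,dt$$
is $\prec R\delta+\sqrt{R/N}$ on the real diameter of the disc $|x-\theta|<R/2$. It is analytic and bounded by $N$ in that disc. From points within $2R/\sqrt Q$ of the centre, the curved boundary of each half-disc has harmonic measure $O(Q^{-1/2})$. Subharmonicity of $\log|\Psi|$ extends the bound to those points. Cauchy's estimate for $\partial\Psi$ gives the second line of (11). ∎

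## References

[1] J. T. Parker and P. Schniter, "Parametric bilinear generalized approximate message passing," arXiv:1508.07575, 2015.

[2] J. H. Manton and W. D. Neumann, "Totally blind channel identification by exploiting guard intervals," *Syst. Control Lett.*, vol. 48, 2003.

[3] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[4] Y. Hua, "Fast maximum likelihood for blind identification of multiple FIR channels," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[5] E. de Carvalho and D. Slock, "Cramér–Rao bounds for blind multichannel estimation," arXiv:1710.01605.

[6] Y.-H. Li, B. Su, and P.-C. Yeh, "Cramer-Rao bound for blind channel estimators in redundant block transmission systems," arXiv:1102.1231.

[7] K. Lee, F. Krahmer, and J. Romberg, "Spectral methods for passive imaging: Non-asymptotic performance and robustness," arXiv:1708.04343.

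[8] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[9] C. Schülke, P. Schniter, and L. Zdeborová, "Phase diagram of matrix compressed sensing," arXiv:1606.08496.

[10] Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121.

[11] Y. Peres and B. Virág, "Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process," arXiv:math/0310297.

[12] N. D. Mermin and H. Wagner, "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models," *Phys. Rev. Lett.*, vol. 17, 1966.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[14] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

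[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[16] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford Univ. Press, 1985.

[17] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Sec. 1.3. Springer, 2006.
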